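# Nearly Tight Site Sizes for Online Pricing of Multiple-Cable Electric Vehicle Chargers under Poisson Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to logarithmic factors, how large an electric vehicle parking facility must be for online pricing to approach the offline optimum when each charger shares its output among several cables. A user is assigned irrevocably to one charger when she books, and she may need its entire output. We assume Poisson demand with an unknown intensity that is the same every day, known solar generation, and bounded values that are at least twice the grid cost. Let $\Delta$ be the longest stay and $M$ the size of the smallest site, measured in both chargers and power supply. We give a posted-price mechanism that uses two past days of requests and one offline optimization. It loses a fraction $\tilde O(\Delta/\sqrt M)$ of the expected optimal welfare, for any booking order and any numbers of locations, cables, users and time slots. For every fixed number $C\ge2$ of cables, we construct instances on which every online policy loses $\Omega(\min\{1,\Delta/\sqrt M\})$, even if the intensity is known and users book on arrival. The worst-case site size needed is therefore $\tilde\Theta(\Delta^2)$. When energy has a flat price and no site limit, polylogarithmic size suffices for any fixed accuracy if the chargers have one cable, or if they have a fixed number of cables and any fixed power margin over the benchmark.

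## I. INTRODUCTION

A parked electric vehicle (EV) usually stays longer than it needs to charge. Single-output-multiple-cable (SOMC) supply equipment exploits this by connecting several vehicles to one output [2]. Tucker, Ferguson and Alizadeh [1] formulated the resulting online reservation problem. Each user must be admitted, assigned to a unit of supply equipment (an EVSE), scheduled and priced immediately, without revocation and without accurate demand statistics. Adapting the prices of [3], they give a logarithmic competitive ratio. Their analysis requires each user to take a small share of an EVSE, whereas an SOMC EVSE has only a few cables and charges one vehicle at a time. A large facility thus consists of many small units, and it is natural to ask how many are needed before online pricing becomes nearly optimal.

Several lines of work come close to this question. Papers [4], [5] study adversarial demand, where a logarithmic ratio is unavoidable, so a ratio near one requires a statistical assumption. Papers [6], [7] obtain ratios near one from a single sample of each request, provided that every resource has a large capacity. Paper [8] treats large pools of reusable resources with known distributions, and [9] analyzes static time-of-use prices for large pools. Paper [10] shows that equilibrium prices carry over to a fresh market when supplies are large compared with the number of goods. None of these capacity conditions holds for an individual EVSE.

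Assignment to individual units has been studied for rigid intervals, which correspond to single-cable EVSEs. Paper [11] gives an $O(\log\Delta/\log\log\Delta)$ ratio for intervals of length at most $\Delta$. Paper [12] gives asymptotically optimal seat assignment policies, and [13] approximates the best online policy within a constant factor. These works assume known distributions and have no output that is shared within a unit.

In this paper, we answer the question for Poisson demand, under assumptions (A1)–(A3) below. Let $M$ be the site size and $\Delta$ the longest stay.

- Theorem 1 gives a posted-price mechanism that uses two days of records and loses a fraction $\tilde O(\Delta/\sqrt M)$ of the optimum. It accommodates location preferences, solar generation, time-varying grid prices and transformer limits, with no small-demand assumption.
- Theorem 2 shows that this rate is optimal up to logarithmic factors for every fixed number $C\ge2$ of cables.
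- Theorem 3 locates the source of the quadratic requirement. With a flat energy price and no site limit, as in the instances of Theorem 2, it becomes polylogarithmic for fixed accuracy and fixed $C$ if either $C=1$ or the EVSEs are slightly faster than the benchmark's.

Section II describes the model. Section III presents the mechanism and its guarantee. Section IV proves the lower bound, and Section V treats single cables and power margins.

## II. PROBLEM MODEL

### A. EVSE Reservation System

Time is divided into slots $1,\dots,T$. Location $l$ has $M_l$ EVSEs. Each has $C_l$ cables and an integer output of $E_l$ units per slot, which it can divide among its connected EVs by time-sharing. The location has known solar generation $s_l(t)$ and can buy up to $G_l(t)$ units at price $\pi_l(t)\ge0$. A total load $y\le s_l(t)+G_l(t)$ costs $\pi_l(t)(y-s_l(t))^+$.

A *request* $r=(l,I,h)$ consists of a location, a *window* $I$ of at most $\Delta$ consecutive slots, and an integer demand $1\le h\le E_l|I|$. Serving it takes one cable of one EVSE throughout $I$, and $h$ units from that EVSE during $I$. We write $H=\Delta\max_lE_l$.

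The type of user $n$ lists her acceptable requests and their values $v_{nr}$. At most one of them is served. The types in [1] are the case where only the location varies. We make three assumptions.

**(A1) Demand.** The users of different days form independent Poisson processes on the type space, with the same finite intensity measure $\mu$. The operator does not know $\mu$, but has the types of all users of two earlier days, $X_1$ and $X_2$. Today's users $X_3$ book one at a time in any order, each before her windows begin.

**(A2) Values.** For a known $\Lambda$, every acceptable request satisfies
$$\max\Big\{2,\;2h\max_{t\in I}\pi_l(t)\Big\}\le v_{nr}\le\Lambda .$$

**(A3) Site size.** For all $l$ and $t$, we have $M_l\ge M$ and $G_l(t)\ge ME_l$, and $s_l(t)$ is either zero or at least $ME_l$.

Since $M_l$ may exceed $M$, the solar and transformer limits can bind.

### B. Offline EVSE Reservation Problem

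Welfare is the value of the served requests minus the energy cost. Let $\mathrm{OPT}$ be the expected maximum welfare of a day whose users are known in advance. A policy has *loss* $\eta$ if its expected welfare is $(1-\eta)\mathrm{OPT}$. By (A2), the welfare of any feasible allocation is at least half of the value it serves.

The *cheapest source* in a slot is solar if $s_l(t)>0$, and the grid otherwise. Let $c(r)$ be the least cost of serving $r$ with up to $E_l$ units per slot from the cheapest source. The *net value* $w_{nr}=v_{nr}-c(r)$ lies in $[1,\Lambda]$.

### C. Passes, Plans, and Allocation Decisions

The mechanism divides the facility into reservations before any user books. To describe them, we partition the requests into *blocks*. The requests of a block have the same location, and their windows lie in an interval of at most $2\Delta$ slots, called its *frame*. At each location, every slot lies in the frames of at most $\omega\le M$ blocks. For Theorem 1, a block will be the set of requests with a given location and window.

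A *shape* is the set of requests of one block whose window lies in a given interval and whose demand is at most a given number. A block has at most $\Gamma=4\Delta^2H$ shapes.

A *pass* $i$ consists of a shape $S_i$, a cable interval at one EVSE, and an allotment of solar and grid energy at that EVSE. It must be able to serve any one request $r\in S_i$ at a grid cost of at most $c(r)+d_i$, where $d_i\ge0$. A *plan* $P$ is a set of passes, and $d(P)=\sum_{i\in P}d_i$. A plan is *feasible* if its passes jointly respect all cable, output, solar and grid limits. Selling passes of a feasible plan yields welfare at least the total net value served minus $d(P)$.

A plan has *width* $J\ge1$ if the passes of each block can be split into at most $J$ *chains*, each ordered by inclusion of shapes.

A *spare* is a pass whose shape is a whole block. It occupies an entire EVSE during the frame, with $E_l$ units per slot from the cheapest source, so $d_i=0$. Let $\Sigma_B$ consist of $B$ spares for every block. Intervals that overlap at most $k$ deep can be split into $k$ families of disjoint intervals. Hence $\Sigma_B$ needs at most $\omega B$ EVSEs per location and $\omega BE_l$ units per slot.

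Finally, let $w(n,i)$ be the largest $w_{nr}$ over the acceptable requests of $n$ in $S_i$. If there is none, $n$ cannot be matched to $i$. Let $W(X;P)$ be the maximum weight of a matching between users $X$ and passes $P$. Since $\Sigma_1$ is feasible,
$$\mathbb E\,W(X_1;\Sigma_1)\le\mathrm{OPT}.\tag{1}$$

## III. ONLINE PRICING MECHANISM

Throughout, $1/(4\varepsilon)$ is an integer that is at least 2, and
$$B=\big\lceil c_0\,J\varepsilon^{-1}\ln^2(H\Lambda/\varepsilon)\big\rceil\tag{2}$$
for a sufficiently large absolute constant $c_0$.

### A. Payment Design

The first day determines a plan and a *menu* $P'$ of passes. The second day determines their prices. To break ties, every user $n$ of days 2 and 3 receives an independent surcharge $\xi_{ni}$, uniform on $[0,\varepsilon]$, for every $i\in P'$. Let $\hat W$ denote the maximum matching weight for the weights $\hat w(n,i)=w(n,i)-\xi_{ni}$, and define
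$$q_i(X)=\hat W(X;P')-\hat W(X;P'\setminus\{i\}).\tag{3}$$
A user who selects pass $i$ for a request $r\in S_i$ pays
$$c(r)+q_i(X_2)+\xi_{ni}.\tag{4}$$

We use two standard facts.

*Assignment markets* [14], [15]. An equilibrium consists of an assignment and nonnegative prices such that each user receives a utility-maximizing option, possibly nothing, and each item with an unsold copy has price zero. An equilibrium assignment has maximum weight. With one copy of each item, the prices (3) support every maximum-weight matching, and they are coordinatewise the largest equilibrium prices.

*The Mecke formula* [16, Ch. 4]. For a Poisson process $X$ with intensity $\mu$ and a function $f\ge0$,
$$\mathbb E\!\!\sum_{\substack{a_1,\dots,a_k\in X\\ \text{distinct}}}\!\! f\big(a_1,\dots,a_k,X\setminus\{a_1,\dots,a_k\}\big)=\int\mathbb E f(a_1,\dots,a_k,X)\,d\mu^k .$$

### B. Online Reservation Mechanism

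> **Algorithm 1: PassPricing**
>
> 1. From $X_1$, compute a plan $P$ of width $J$ such that $P\cup\Sigma_{(J+2)B}$ is feasible.
> 2. In each block, arrange $P$ in at most $J$ chains, with larger shapes higher. Add one more chain of $B$ spares.
> 3. In each chain, mark every $1/(4\varepsilon)$-th pass, starting from a uniformly random offset. The unmarked passes form the menu $P'$. Marked passes remain in their chains.
> 4. Put $B$ further spares on top of every chain. These are not on the menu.
> 5. Compute the prices $q_i(X_2)$.
> 6. When a user books, call $i\in P'$ *available* if its chain has an unsold pass at or above $i$. Offer all available passes at the prices (4).
> 7. If she selects $i$ and $r\in S_i$, serve $r$ with the lowest unsold pass at or above $i$. If she selects nothing, she is not admitted.

Every sale fixes an EVSE and a charging schedule. A user cannot influence her own offer, so choosing her best option is a dominant strategy and gives her nonnegative utility.

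We first show that the plan remains valuable on a new day, however it was chosen. The proof is a chaining argument with an offset term, in the spirit of [17].

**Lemma 1.** *For any plan $P$ of width $J$ computed from $X_1$,*
$$\mathbb E\,W(X_2;P\cup\Sigma_B)\ge(1-2\varepsilon)\,\mathbb E\,W(X_1;P)-\varepsilon\,\mathrm{OPT}.$$

*Proof.* Condition on $Y=X_1\cup X_2$. Its users then belong to the two days according to independent fair coins. Fix a maximum-weight matching of $Y$ to $\Sigma_1$, and let $\mathcal J$ be the set of blocks it uses. By (1), $\mathbb E|\mathcal J|\le2\,\mathrm{OPT}$.

For a price function $p$ on requests, write $u_n(p)=\max_r(w_{nr}-p(r))^+$ and $U_X(p)=\sum_{n\in X}u_n(p)$. Linear programming duality gives numbers $y_i\ge0$ such that
$$W(X_2;P\cup\Sigma_B)=U_{X_2}(\bar p)+\sum_iy_i,\qquad \bar p(r)=\min\{y_i:r\in S_i\}.$$
Let $\tau_j$ be the maximum of $\bar p$ on block $j$. Every spare of that block has $y_i\ge\tau_j$.

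Let $p$ equal $\bar p$ on the blocks of $\mathcal J$ and zero elsewhere. If $u_n(p)>u_n(\bar p)$, then $u_n(p)=w_{nr}$ for a request outside $\mathcal J$. By optimality, the fixed matching assigns $n$ to some block $j_n\in\mathcal J$ with weight at least $w_{nr}$. Thus $u_n(p)-u_n(\bar p)\le\tau_{j_n}$. The blocks $j_n$ are distinct, so
$$W(X_2;P\cup\Sigma_B)\ge U_{X_2}(p)+\sum_{i\in P}y_i+(B-1)\sum_{j\in\mathcal J}\tau_j.\tag{5}$$

Put $a_k=2^k\varepsilon$ and $p^k=a_k(1+\lfloor p/a_k\rfloor)$. Let $K$ be the first index with $a_K\ge\Lambda$. Then $p\le p^0\le p+\varepsilon$ and $u_n(p^K)=0$. Also, $p^k$ determines $p^{k+1}$, and $0\le p^{k+1}-p^k\le a_k$. Every matched pair satisfies $1\le w(n,i)\le u_n(p^0)+y_i+\varepsilon$, which gives
$$(1-\varepsilon)W(X_1;P)\le U_{X_1}(p^0)+\sum_{i\in P}y_i.\tag{6}$$

We now count the possibilities for $p^k$. It equals $a_k$ outside $\mathcal J$. On a block $j\in\mathcal J$, it is determined by $m_j=\lfloor\tau_j/a_k\rfloor$ and the sets $\{p<ma_k\}$ for $m=1,\dots,m_j$. Each of these sets is a union of at most $J$ shapes, at most one from each chain of $P$. There are thus at most $(\Gamma+1)^{Jm_j}$ possibilities on block $j$ for a given $m_j$. Let $\mathcal F_k$ be the class of all functions with such a description. This class depends on the data only through $Y$.

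For $f\in\mathcal F_k$, let $f^+$ be the corresponding function at scale $k+1$, and put $g_n(f)=(u_n(f)-u_n(f^+))/a_k\in[0,1]$. With $\delta=\varepsilon^2/(8\Lambda)$ and $b=J\ln(\Gamma+1)+\ln(1/\delta)$, define
$$Z_k=\sup_{f\in\mathcal F_k}\Big\{(1-\varepsilon)\sum_{n\in X_1}g_n(f)-\sum_{n\in X_2}g_n(f)-\frac b\varepsilon\sum_{j\in\mathcal J}m_j(f)\Big\}.$$
For $g\in[0,1]$ we have $e^{\varepsilon(1-\varepsilon)g}+e^{-\varepsilon g}\le2$. This follows from convexity and from $e^{\varepsilon-\varepsilon^2}\le1+\varepsilon-\varepsilon^2/2\le2-e^{-\varepsilon}$. Bounding the supremum by a sum and using the independent coins,
$$\mathbb E[e^{\varepsilon Z_k}\mid Y]\le\Big(\sum_{m\ge0}(\Gamma+1)^{Jm}e^{-bm}\Big)^{|\mathcal J|}=(1-\delta)^{-|\mathcal J|}.$$
Jensen's inequality gives $\mathbb EZ_k\le4\delta\,\mathrm{OPT}/\varepsilon$. Since $\sum_{k<K}a_k\le2\Lambda$, the variable $Z=\sum_{k<K}a_kZ_k$ has $\mathbb EZ\le\varepsilon\,\mathrm{OPT}$.

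Taking $f=p^k$ and summing over the scales, we obtain
$$(1-\varepsilon)U_{X_1}(p^0)-U_{X_2}(p^0)\le Z+\frac{bK}{\varepsilon}\sum_{j\in\mathcal J}\tau_j.$$
By (2), $B-1\ge bK/\varepsilon$. Together with (5), (6) and $U_{X_2}(p)\ge U_{X_2}(p^0)$, this yields $W(X_2;P\cup\Sigma_B)\ge(1-\varepsilon)^2W(X_1;P)-Z$. ∎

In the next two lemmas, we condition on the chains and the menu, and regard the surcharges as part of a user's type. The days $X_2$ and $X_3$ remain independent Poisson processes with a common intensity. Almost surely, different assignments of users to passes have different total weights, even if passes may be reused.

A user's *first choice* at prices $q$ is the pass of the full menu that uniquely maximizes $\hat w(n,i)-q_i$, provided that this maximum is positive. For $V\subseteq P'$, let $F_V$ be the intensity of users whose first choice at $q(X_2)$ lies in $V$. We abbreviate $\hat W=\hat W(X_2;P')$.

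Let $A(X)$ consist of the passes used by the optimal matching of $X$, together with the highest-weight unused pass of each matched user, if she has one. All weights are at least $1/2$, so $|A(X_2)|\le4\hat W$.

Part (a) below is a leave-one-out identity of the kind used in [18]. The counting in part (b) is related to the scenario approach [19].

**Lemma 2.** *(a) The expected total weight $\hat w$ of the first choices of today's users equals $\mathbb E\hat W$.*

*(b) If $V\subseteq P'$ has $g\ge1$ elements, then for every $k\ge1$,*
$$\mathbb E F_V^k\le g(g+1)\cdots(g+k-1)\,\Pr[V\cap A(X_2)\ne\emptyset].$$

*Proof.* By (3), a new user $a$ has first choice $i$ at $q(X)$ exactly when the optimal matching of $X\cup\{a\}$ assigns her to $i$. The Mecke formula with one point gives (a).

For (b), write $X=X_2$. Call a $k$-element set $R\subseteq X$ *good* if every user in $R$ has her first choice at $q(X\setminus R)$ in $V$. By the Mecke formula, $\mathbb EF_V^k$ is $k!$ times the expected number of good sets. The *profile* of $R$ records the number $k_i$ of its users who choose each $i\in V$, with $k_i=0$ outside $V$. There are $\binom{g+k-1}{k}$ profiles. It suffices to prove the following two claims.

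*Each profile has at most one good set.* Let $R$ and $R'$ be good sets with the same profile, and put $q=q(X\setminus R)$ and $q'=q(X\setminus R')$. Consider the market with users $X$ and $1+k_i$ copies of pass $i$. The optimal matching of $X\setminus R$, together with the first choices of $R$, is an equilibrium of this market at prices $q$. The same holds for $R'$ and $q'$. Both assignments have maximum weight, so they are the same assignment $\sigma$.

A pass $i$ is unused in the optimal matching of $X\setminus R$ exactly when $\sigma$ assigns $k_i$ users to it. In that case $q'_i=0$. Hence $q'$ also supports the optimal matching of $X\setminus R$, and maximality gives $q'\le q$. By symmetry, $q=q'$.

Suppose that $a\in R'\setminus R$. She is the only holder of $\sigma(a)$ in the optimal matching of $X\setminus R$, and at prices $q=q'$ she strictly prefers it to every other option. A slight increase of its price therefore preserves the equilibrium. This contradicts the maximality of $q$, so $R=R'$.

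*If a good set $R$ exists, then $V$ meets $A(X)$.* A pass unused by the optimal matching of $X$ is also unused by that of $X\setminus R$. Otherwise it would start a path component of their symmetric difference whose users all lie in $X\setminus R$. Switching along this path would improve one of the two matchings. All such passes therefore have price zero in $q(X\setminus R)$.

If $a\in R$ chooses one of them, it is her highest-weight unused pass. She is also matched in the optimum for $X$, since she could otherwise be added to it. In every case her choice lies in $A(X)$. ∎

A user is *displaced* if her first choice is unavailable when she books. She may then buy another pass and displace someone else. The next lemma bounds the total effect.

**Lemma 3.** *For any booking order, the expected number of displaced users is at most $(\varepsilon/\Lambda)\,\mathbb E\hat W$.*

*Proof.* An *upper segment* consists of a menu pass and all passes above it in its chain. For an upper segment $V$, let $D_V$ count today's users with first choice in $V$.

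At the end of the day, take in each chain the longest stretch of sold passes that reaches the top. Let $\mathcal V$ be the family of nonempty stretches. The pass just below a stretch, if there is one, is unsold. Every holder of a pass in the stretch therefore selected a pass in it. In particular, its lowest pass is on the menu, so it is an upper segment.

The first choice of every displaced user lies in some $V\in\mathcal V$. The same is true of every holder of a pass in these stretches, because she either selected her first choice or was displaced. Thus $\sum_{\mathcal V}|V|\le\sum_{\mathcal V}D_V$, and the number of displaced users is at most
$$\sum_{V\in\mathcal V}D_V\le\frac1\varepsilon\sum_{\text{upper segments }V}\big(D_V-(1-\varepsilon)|V|\big)^+.\tag{7}$$

Consider an upper segment with $|V|=m+B$, where $m\ge1$. It contains $g\le(1-4\varepsilon)m+1$ menu passes. Let $\beta$ be the probability that its chain meets $A(X_2)$. Given $X_2$, the variable $D_V$ is Poisson with mean $F_{V\cap P'}$. Lemma 2(b) gives
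$$\mathbb E(1+\varepsilon)^{D_V}-1=\mathbb Ee^{\varepsilon F_{V\cap P'}}-1\le\beta(1-\varepsilon)^{-g}.$$
For $D,x\ge0$ we have
$$(D-x)^+\le\frac{(1+\varepsilon)^D-1}{(1+\varepsilon)^x\ln(1+\varepsilon)}.$$
Take $x=(1-\varepsilon)(m+B)$. Using $-\ln(1-\varepsilon)\le\varepsilon/(1-\varepsilon)$ and $\ln(1+\varepsilon)\ge\varepsilon(1-\varepsilon)$, we obtain
$$\mathbb E(D_V-x)^+\le\frac{2\beta}\varepsilon\, e^{1+\varepsilon(1-3\varepsilon)m-\varepsilon(1-2\varepsilon)(m+B)}\le\frac{6\beta}\varepsilon\, e^{-\varepsilon^2m-\varepsilon B/2}.$$
The sum of $e^{-\varepsilon^2m}$ over $m\ge1$ is at most $\varepsilon^{-2}$. The sum of $\beta$ over all chains is at most $\mathbb E|A(X_2)|\le4\,\mathbb E\hat W$. The expectation of (7) is therefore at most $24\varepsilon^{-4}e^{-\varepsilon B/2}\,\mathbb E\hat W$, and the claim follows from (2). ∎

**Proposition 1.** *Under (A1)–(A3), for any plan that meets the conditions of Step 1, the expected welfare of Algorithm 1 is at least*
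$$(1-8\varepsilon)\,\mathbb EW(X_1;P)-\mathbb E\,d(P)-\varepsilon\,\mathrm{OPT}.$$

*Proof.* By Lemmas 2(a) and 3, the expected net value served is at least $(1-\varepsilon)\mathbb E\hat W$. Each pass of $P\cup\Sigma_B$ is on the menu with probability $1-4\varepsilon$, and $\hat w\ge(1-\varepsilon)w$. Hence
$$\mathbb E\hat W\ge(1-5\varepsilon)\,\mathbb EW(X_2;P\cup\Sigma_B).$$
Apply Lemma 1 and subtract $d(P)$. ∎

### C. Performance Guarantee

It remains to construct the plan. We start from an optimal allocation for $X_1$ and make room for the spares. In each slot, label the delivered energy as solar up to $s_l(t)$, and the rest as grid energy. The welfare is then a sum of positive contributions, one per user, each equal to her value minus her grid cost.

**Lemma 4.** *Suppose that $\varepsilon M\ge4\ln((\Delta+1)/\varepsilon)$. Users can be deleted at random from a feasible allocation, each with probability at most $5\varepsilon$, so that every location has at least $\varepsilon M_l$ empty EVSEs and at least $\varepsilon ME_l$ unused units of its cheapest source in every slot.*

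*Proof.* Clear each EVSE independently with probability $4\varepsilon$. If fewer than $\varepsilon M_l$ are cleared at a location, clear the whole location. If a slot has too few unused units, delete every user of that location whose window contains it. Both conclusions now hold.

Fix a user and condition on her EVSE surviving the first step. The number of cleared EVSEs at her location has mean $4\varepsilon(M_l-1)\ge2\varepsilon M_l$. In each slot, the unused amount divided by $E_l$ is a nonnegative constant plus a sum of independent variables in $[0,1]$. By (A3), its mean is at least $4\varepsilon(M-1)\ge2\varepsilon M$. By the Chernoff bound, each of these quantities falls below half of its mean with probability at most $e^{-\varepsilon M/4}$. She is thus deleted with probability at most $4\varepsilon+(\Delta+1)e^{-\varepsilon M/4}\le5\varepsilon$. ∎

**Theorem 1.** *There is an absolute constant $c_1$ such that, under (A1)–(A3), if*
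$$M\ge c_1\,\Delta^2\varepsilon^{-2}\ln^2(H\Lambda/\varepsilon),$$
*then Algorithm 1, with the plan constructed below, has expected welfare at least $(1-22\varepsilon)\mathrm{OPT}$. In particular, a loss of $O\big(\Delta\ln(H\Lambda M)/\sqrt M\big)$ is achievable.*

*Proof.* Use one block for each pair $(l,I)$, with frame $I$, so that $\omega=\Delta^2$ is valid. Apply Lemma 4 to an optimal allocation for $X_1$. Turn each remaining reservation $(l,I,h)$ into a pass with the same cable and energy, and with shape $\{(l,I,h'):h'\le h\}$. This plan has width $J=1$.

Let $d_i$ be the grid cost of the reservation minus $c(l,I,h)$. We check that this value also works for $h'<h$. For every price level, the pass holds no more energy at or below that level than is available in the definition of $c$. When energy is drawn in order of increasing price, the marginal cost of the pass is therefore always at least that of $c$. Its excess over $c(l,I,h')$ is thus nondecreasing in $h'$ and lies in $[0,d_i]$.

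For large $c_1$ we have $3B\Delta^2\le\varepsilon M$, so the spares fit in the room left by Lemma 4. Let $N$ be the total net value of the remaining reservations. Then
$$W(X_1;P)\ge N,\qquad\mathbb E[N-d(P)]\ge(1-5\varepsilon)\mathrm{OPT},\qquad\mathbb EN\le2\,\mathrm{OPT}.$$
Proposition 1 gives the first claim. For the second, take $\varepsilon$ of order $\Delta\ln(H\Lambda M)/\sqrt M$. If this exceeds $1/8$, the claim is trivial because welfare is nonnegative. ∎

We note that the plan requires one solution of the offline problem, which we do not claim to find in polynomial time. The prices require only matching computations. If the offline solver attains a fraction $\alpha$ of the optimum, the same proof gives welfare at least $(\alpha-22\varepsilon)\mathrm{OPT}$.

## IV. A LOWER BOUND FOR ALL ONLINE POLICIES

In this section, we show that neither better statistics nor more computation can improve the rate in Theorem 1 by more than logarithmic factors. With two cables, the first vehicles at an EVSE can dictate both the arrival time and the departure time of the only vehicle that completes its schedule.

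**Theorem 2.** *Let $C\ge2$, $M\ge16$ and $\Delta\ge36C$. There is an instance satisfying (A1)–(A3), with one location, $M$ EVSEs of unit output with $C$ cables each, free unlimited grid energy and $\Lambda=8$, on which every online policy has loss at least*
$$\frac1{40C}\min\Big\{1,\frac{\lfloor\Delta/(9C)\rfloor}{\sqrt M}\Big\}.$$
*This holds even if users book on arrival and the policy knows $\mu$, randomizes, and revises charging schedules, as long as each admitted user keeps her EVSE.*

*Proof.* Put $k=\lfloor\Delta/(9C)\rfloor\ge4$ and $T=8k+9k(C-2)\le\Delta$. Each user has one acceptable request from the table, where $x,y\in\{1,\dots,k\}$. Fillers are omitted when $C=2$. Doubling all values gives (A2) and does not change the loss.

| Type | Window | Demand | Value |
|---|---|---|---|
| early $x$ | $[1,\;k+x]$ | $k+1-x$ | 1 |
| middle $(x,y)$ | $[k+x+1,\;4k+y]$ | $k+x-y$ | 1 |
| late $y$ | $[4k+y+1,\;T]$ | $2y$ | 1 |
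| long $y$ | $[1,\;8k-2y]$ | $6k-1-y$ | 4 |
| filler | $[1,\;T]$ | $9k$ | 4 |

We first determine what one EVSE can earn. It holds at most $C-2$ fillers, since $9k(C-1)>T$. It holds at most one long user, since two would need at least $10k-2$ units within $8k-2$ slots. Suppose that it holds $b\le C-1$ users of these two kinds.

All early windows contain slot $1$, all middle windows contain slot $3k$, and all late windows contain slot $6k$. Long users and fillers are present in all three slots. The value of the EVSE is therefore at most $4b+3(C-b)$. It exceeds $4C-2$ only if $b=C-1$ and the EVSE also holds one early, one middle and one late user. We call such an EVSE *complete*. Its value is $4C-1$.

Suppose that a complete EVSE holds early $x'$, middle $(x,y)$, late $y'$ and long $z$. The cable limit gives $x'\le x$ and $y\le y'$. The output limits on $[1,8k-2z]$ and on $[1,T]$ give, respectively,
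$$(x-x')-y+z\le0,\qquad (x-x')+2y'-y-z\le0 .$$
Their sum is $2(x-x')+2(y'-y)\le0$. Hence $x'=x$ and $y'=y$, and then $z=y$.

Conversely, this combination is feasible. Charge the early and middle users inside their disjoint windows, and give the rest of $[1,8k-2y]$ to the long user. Give the next $2y$ slots to the late user, and the remaining slots to the fillers. Without the middle user, the value is $4C-2$.

Let each middle type have intensity $\theta=M/k^2$, and give all other types a large intensity. Write $N_\theta$ for a Poisson variable with mean $\theta$. As the large intensity grows, the probability that each of the other types has at least $M$ users tends to one. Therefore
$$\mathrm{OPT}\ge(4C-2)M+\mathbb E\min\{M,N_M\}-o(1)\ge(4C-1)M-\tfrac12\sqrt M-o(1).\tag{8}$$

An online policy places all early users, long users and fillers before it sees any middle user. At that moment, each EVSE can be completed by at most one middle type. Let $n_{xy}$ count those that can be completed by $(x,y)$. These counts sum to at most $M$ and are independent of the middle users. The function $n\mapsto\mathbb E\min\{n,N_\theta\}$ is concave and nondecreasing on the nonnegative reals. Given the counts, the expected number of complete EVSEs is thus at most
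$$\sum_{x,y}\mathbb E\min\{n_{xy},N_\theta\}\le k^2\,\mathbb E\min\{\theta,N_\theta\}=M-k^2\,\mathbb E(\theta-N_\theta)^+ .$$

If $\theta\le1$, then $\mathbb E(\theta-N_\theta)^+\ge\theta e^{-\theta}\ge\theta/4$. If $\theta\ge1$, Hölder's inequality with the second and fourth central moments gives
$$\mathbb E(\theta-N_\theta)^+=\tfrac12\mathbb E|N_\theta-\theta|\ge\frac{\theta^{3/2}}{2\sqrt{3\theta^2+\theta}}\ge\frac{\sqrt\theta}4.$$
The expected online welfare is therefore at most $(4C-1)M-\frac14\min\{M,k\sqrt M\}$.

Since $\min\{\sqrt M,k\}\ge4$, comparison with (8) leaves a gap of at least $\frac1{10}\min\{M,k\sqrt M\}$ once the large intensity is high enough. Dividing by $\mathrm{OPT}\le4CM$ completes the proof. ∎

## V. SINGLE CABLES AND POWER MARGINS

The instances of Theorem 2 use a second cable and schedules that fill an output exactly. We now show that both features are needed for a polynomial lower bound in that setting. The rounding adapts the linear grouping technique from bin packing [20].

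**Theorem 3.** *Assume (A1)–(A3). Suppose that each location has a constant grid price, no solar generation and no grid limit. Let $C=\max_lC_l$ and $\lambda=\varepsilon^{-1}\ln(H\Lambda/\varepsilon)$. For an absolute constant $c_2$, Algorithm 1 with a suitable plan has expected welfare at least $(1-16\varepsilon)\mathrm{OPT}$ in each of the following cases.*

*(a) $C=1$ and $M\ge\lambda^{c_2}$.*

*(b) $M\ge(C\lambda)^{c_2/\varepsilon}$, and the mechanism's EVSEs have output $(1+6\varepsilon)E_l$, while $\mathrm{OPT}$ is defined with output $E_l$.*

*Proof.* Every way of serving a request has the same cost, so all passes have $d_i=0$.

*Blocks.* For windows with $2^a\le|I|<2^{a+1}$, cut time into cells of $\max\{1,\lfloor\varepsilon2^a\rfloor\}$ slots. Two requests share a block if they have the same location, the same $a$, the same cells for their first and last slots, and the same $\lfloor\log_{1+\varepsilon}h\rfloor$. The frame of a block is the union of its windows, and its *core* is their intersection. The core is obtained from any window $I$ of the block by removing at most $\varepsilon|I|$ slots at each end.

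For a given slot and a given $a$, there are $O(\varepsilon^{-2})$ possible pairs of cells. We can therefore take $\omega=O(\varepsilon^{-3}\ln^2(2H))$.

Apply Lemma 4 to an optimal allocation for $X_1$, and consider one location $l$. Put
$$k=1/\varepsilon,\qquad Q=\lceil4(k+2)\omega C/\varepsilon\rceil,\qquad\rho=2\omega CM_l/Q,$$
so that $(k+2)\rho\le\varepsilon M_l/2$.

*Padding.* A block has $m\le CM_l$ remaining users, since their windows share a slot. Sort them by last slot, form consecutive groups of size $\lceil m/Q\rceil$, and extend each window to the latest last slot in its group. Treat the first slots symmetrically. Each block then has at most $Q^2$ distinct *padded windows*, all inside its frame.

Call the added slots the *padding*. On each side, a given slot is added only to members of one group, and to at most $\lceil m/Q\rceil-1\le m/Q$ of them. Hence every slot lies in the padding of at most $\rho$ users.

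*Case (a).* The padded windows overlap at most $(1-\varepsilon)M_l+\rho$ deep. They can be placed on EVSEs without overlap, leaving at least $\varepsilon M_l/2$ EVSEs empty. Each becomes a pass with the full output, whose shape consists of the requests of its block that fit inside it. The width is at most $Q^2$.

*Case (b).* Assign the users of each EVSE to its cables so that the windows on each cable are disjoint. We modify the allocation in four steps.

*Step 1: eviction.* Evict every user whose window lies inside the padding of another user on her cable. Evicted users will be moved to empty EVSEs. Their windows overlap at most $\rho$ deep, since a cable carries at most one window per slot. Their padded windows thus overlap at most $2\rho$ deep.

Suppose that $u$ precedes $u'$ among the users left on a cable. The padded window of $u$ ends before the window of $u'$ ends, and the padded window of $u'$ starts after the window of $u$ starts. In particular, both ends of the padded windows increase along the cable.

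*Step 2: short runs.* On each cable, discard two consecutive users out of every $k$, with a uniformly random offset. Each user is discarded with probability at most $2\varepsilon$. By Step 1, the padded windows on opposite sides of a discarded pair are disjoint.

Split the users left on each cable into maximal *runs* in which consecutive padded windows intersect. A run has at most $k$ users. Its *span* is the union of its padded windows, and the spans on a cable are disjoint. Its *pattern* is the list of the blocks and padded windows of its users.

Within a run, each padded window contains the last slot of its predecessor and the first slot of its successor. Given one entry of a pattern, there are therefore at most $\omega Q^2$ choices for either neighbor. Hence a given block occurs in at most $\Pi=k^2(\omega Q^2)^k$ pairs of a pattern and a position.

*Step 3: relinking.* Fix a pattern with $m$ runs, and put $g=\lceil m/Q\rceil$. Consider two adjacent positions. Let $e_1\le\dots\le e_m$ be the last slots of the unpadded windows in the first position. Let $f_1\le\dots\le f_m$ be the first slots of those in the second. The runs pair these users without overlap, so $e_a<f_a$ for all $a$.

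For $a\le m-g+1$, link the user of rank $a$ in the first position to the user of rank $a+g-1$ in the second. Give this link the *changeover slot* $e_{g\lceil a/g\rceil}$. It separates the two windows, because
$$e_a\le e_{g\lceil a/g\rceil}\le e_{a+g-1}<f_{a+g-1}.$$
At most $Q$ changeover slots occur between these two positions.

Do this for all adjacent positions. Each pair of positions lacks only $g-1\le m/Q$ links, so the links form at least $m-km/Q$ disjoint paths through all positions. Put each such path in the place of a different original run of the pattern. Its changeover slots cut the common span into cable intervals that contain the windows of its users.

Evict the users who lie on no such path. They form at most a fraction $k/Q$ of each block, so their padded windows overlap at most $k\omega CM_l/Q\le k\rho$ deep. All evicted users can now be given exclusive use of an EVSE for their padded windows, using at most $(k+2)\rho$ of the empty EVSEs. At least $\varepsilon M_l/2$ EVSEs remain empty.

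Every user who was not discarded now has a cable interval. Make it a pass whose shape consists of the requests of her block that fit inside it. A block has at most $(\Pi+1)Q^2$ distinct shapes, which bounds the width.

*Step 4: energy.* The passes of evicted users receive the full output. Every other pass has replaced a distinct original user of the same block on its EVSE. We allot to it the largest demand of the block, delivered inside the core. This serves every request in its shape, and it is at most $1+\varepsilon$ times the demand of the replaced user.

Divisible demands can be scheduled on one output if and only if, for every interval $L$, the demands confined to $L$ do not exceed the output available in $L$ [21]. If a core lies in $L$, the replaced window extends beyond $L$ by at most $\varepsilon|L|/(1-2\varepsilon)$ slots on each side. Since the original allocation was feasible, the allotments confined to $L$ total at most
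$$\frac{1+\varepsilon}{1-2\varepsilon}E_l|L|\le(1+6\varepsilon)E_l|L|.$$
The plan is therefore feasible on the faster EVSEs.

*Welfare.* The width is $\lambda^{O(1)}$ in case (a) and $(C\lambda)^{O(1/\varepsilon)}$ in case (b). For large $c_2$, we have $\omega(J+2)B\le\varepsilon M/2$, so the spares fit. Every user of the optimal allocation keeps a pass with probability at least $1-7\varepsilon$. Thus $\mathbb EW(X_1;P)\ge(1-7\varepsilon)\mathrm{OPT}$, and Proposition 1 gives the result. ∎

## VI. CONCLUSION

In this paper, we showed that many small SOMC EVSEs can support nearly optimal posted prices. Under (A1)–(A3) and for every fixed $C\ge2$, the best worst-case loss is $\min\{1,\Delta/\sqrt M\}$ up to logarithmic factors, and two days of records attain it. With flat energy prices, no site limit and fixed accuracy, a small power margin reduces the required site size from quadratic to polylogarithmic in $\Delta$.

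The bounds are asymptotic, and we have not optimized their constants or tested the mechanism numerically. We leave open the optimal dependence on $C$, whether Theorem 3(b) holds with polynomial dependence on $1/\varepsilon$, and its extension to sites with solar generation.
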